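# ESTIMATING THE DISTRIBUTION OF INTEGRATED VARIANCE UNDER LEVERAGE VIA NONPARAMETRIC MIXTURES

Claude

*Autonomous unpublished manuscript*

When volatility is independent of the shocks to the asset price, option prices determine the distribution of integrated variance, though only through a severely ill-posed inversion. We ask how much of this information survives a leverage effect. We allow any stochastic volatility model with a continuous martingale price and a price–volatility correlation at most $\rho$ in absolute value. We show that the call prices of one maturity determine the distribution of integrated variance up to $K\rho^2J$ in Wasserstein distance. Here $K$ is an absolute constant and $J$, assumed finite, is the price of the European claim $(S-1)\ln S$. A similar bound holds for the joint distribution of log price and realized volatility. The order $\rho^2$ cannot be improved, even if all maturities are observed. Given $n$ noisy quotes, equally spaced in a fixed interval around the forward, a penalized least squares fit of log-normal mixtures estimates the distribution of capped integrated variance at the rate $\rho^2+(\ln n)^{-1/2}$ without knowledge of $\rho$. This rate is minimax under Gaussian pricing errors.

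*Key words and phrases.* Integrated variance, leverage effect, minimax rate, nonparametric mixture, partial identification, volatility derivatives.

**1. Introduction.** A log-normal mixture fitted to option prices yields a state price density and a mixing distribution. This paper is about the second of these, and what it says about the variance that will be realized before the options expire. We work under the risk-neutral measure, with prices undiscounted and expressed in units of the forward. By a *model* we mean a martingale

$$(1.1)\qquad dS_t/S_t=\sigma_t\big(\rho_t\,dW_t+\sqrt{1-\rho_t^2}\,dB_t\big),\qquad S_0=1,\quad 0\le t\le T.$$

Here $W$ is a Brownian motion in a filtration $(\mathcal F_t)$, the processes $\sigma_t$ and $\rho_t$ are progressively measurable in that filtration, and $B$ is a Brownian motion independent of $\mathcal F_T$. The integrated variance $V=\int_0^T\sigma_t^2\,dt$ is finite almost surely. The model has *leverage at most* $\rho$ if $|\rho_t|\le\rho$ for all $t$.

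Nothing else is assumed about volatility. It may be rough, jump, vanish or depend on many factors. The Heston, log-normal SABR and rough Bergomi models are included whenever their prices are martingales. Jumps in the price are excluded.

For $\rho=0$, Hull and White (1987) showed that the state price density is a mixture of log-normals, mixed by the distribution of $V$. This motivated Yuan (2009) to fit mixtures over both location and scale by least squares. He obtained a nearly parametric rate for call prices, assuming bounded parameters and a volatility floor. Mixtures over location and scale can accommodate leverage, but their mixing distribution is not identified. Indeed, Yuan's representation theorem puts every fitted component at the smallest admissible variance, so the connection with $V$ is lost.

That connection is the basis for pricing volatility derivatives from vanilla options. The mean of $V$ is given by the log contract in every model [Neuberger (1994)]. With no restriction on correlation, options on variance can only be bounded [Carr and Lee (2010); Cox and Wang (2013)]. For $\rho=0$, Carr and Lee (2009) matched each claim $e^{-\lambda V}$ with a European claim. They also showed how to choose the latter so that its price is insensitive to correlation to first order. Lin and Lorig (2019) studied this immunization numerically, and Alòs, Rolloos and Shiraya (2021) analyzed a related approximation for volatility swaps.

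The passage from exponential claims to the whole distribution, or to a single option on variance, is a Laplace inversion. Friz and Gatheral (2005) emphasized that it is ill-posed. Logarithmic rates are typical for such problems, whether one observes samples [Belomestny and Schoenmakers (2016)] or noisy quotes [Lim and Zhang (2026), for basket options]. One might therefore expect a small correlation to be amplified into an error that decays only logarithmically. To our knowledge, no bound has been available that vanishes with $\rho$ uniformly over volatility processes and Lipschitz payoffs.

We show that this amplification does not occur. Suppose two models with leverage at most $\rho$ have the same call prices at maturity $T$, and $J=E\{(S_T-1)\ln S_T\}$ is finite. Then their prices for every 1-Lipschitz claim on $V$ differ by at most $K\rho^2J$. An explicit pair of models with the same prices at all strikes and maturities attains this order.

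Pricing errors behave differently. With $n$ noisy quotes on a fixed interval of strikes around the forward, the distribution of $\min(V,1)$ can be estimated at the rate $\rho^2+(\ln n)^{-1/2}$, and under Gaussian errors no faster. The rate is attained by mixture least squares, with the volatility floor and parameter bounds replaced by one moment constraint.

Section 2 describes the estimator and Section 3 states the main results. Section 4 constructs the examples behind the lower bounds, and Section 5 concludes. The proofs are collected in the Appendix.

**2. Method.** Put

$$M=\int_0^T\sigma_t\rho_t\,dW_t,\qquad A=\int_0^T\sigma_t^2\rho_t^2\,dt,\qquad m=M-A/2,\qquad v=V-A.$$

Given $\mathcal F_T$, the log price $Y=\ln S_T$ is normal with mean $m-v/2$ and variance $v$ [Romano and Touzi (1997)]. Let $G$ be the distribution of $(m,v)$ and let $Z$ be standard normal. The price of a call with strike $X$ is

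$$(2.1)\qquad C(X;G)=\int E\big(e^{m-v/2+\sqrt vZ}-X\big)_+\,dG(m,v).$$

A normal distribution is a location mixture of narrower ones, so (2.1) alone cannot separate $v$ from $m$. In a model, however, $m$ is typically of size $\rho\sqrt v$. To express this, define for $0<r\le1/2$

$$q_r(m,v)=v\exp\Big(-\frac v{32}+\frac{m^2}{32r^2v}\Big),\qquad q_r(0,0)=0.$$

Let $\mathcal G_r$ be the set of probability measures on $\{v>0\}\cup\{(0,0)\}$ such that

$$(2.2)\qquad \int e^m\,dG=1,\qquad \int q_r\,dG\le384.$$

These sets are convex and increase with $r$.

THEOREM 2.1. *If a model has leverage at most $r\in(0,1/2]$, its mixing distribution belongs to $\mathcal G_r$. For any $G\in\mathcal G_r$ and any $n$ strikes, some member of $\mathcal G_r$ with at most $n+3$ support points gives the same prices at those strikes.*

Suppose we observe

$$(2.3)\qquad C_i=C(X_i;G)+\varepsilon_i,\qquad i=1,\dots,n.$$

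We choose $\hat r\in(0,1/2]$ and $\hat G\in\mathcal G_{\hat r}$ to minimize, to within $1/n$,

$$(2.4)\qquad \frac1n\sum_{i=1}^n\{C_i-C(X_i;G)\}^2+\frac{r^2}{n^{1/4}}.$$

For fixed $r$ this is a convex problem, and by Theorem 2.1 finite mixtures suffice. The attainable pairs of $r$ and price vector have a countable dense subset, so the choice can be made measurably. Write $F_G$ for the distribution of $v$ under $G$. Our estimate of the distribution of $V$ is $\hat F=F_{\hat G}$.

**3. Theoretical properties.** We begin with exact prices. Let $d_W$ be the 1-Wasserstein distance between the distributions of two random variables or vectors. It equals the largest difference between the prices they assign to a 1-Lipschitz payoff.

THEOREM 3.1. *Let two models have leverage at most $\rho\in[0,1]$ and the same call prices at maturity $T$ for all strikes. Assume that $J=E\{(S_T-1)\ln S_T\}<\infty$. Then, with primes denoting the second model and $K$ an absolute constant,*

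$$(3.1)\qquad d_W(V,V')\le K\rho^2J,$$

$$(3.2)\qquad d_W\big((Y,\sqrt V),(Y',\sqrt{V'})\big)\le K\rho^2(\sqrt J+J).$$

The quantity $J$ is determined by the call prices. It equals $E\{(1+S_T)V\}/2$, the average of the variance swap and gamma swap strikes, so (3.1) bounds a relative error. The bound holds for options on variance at all strikes at once, and $V$ need not have a density. Inequality (3.2) covers volatility swaps and joint claims on return and volatility.

The reason for the order $\rho^2$ is as follows. The conditional price $U(m,v)$ of a European claim solves the Black–Scholes equation. Following Carr and Lee (2009), we ask that $U(0,v)$ match the desired payoff and that $U_m(0,v)=0$. Matching a payoff up to frequency $\Omega$ in $\ln v$ requires an exponentially large European claim, which is why pricing errors are so costly. Leverage, in contrast, only moves the point at which $U$ is evaluated. The resulting amplification is about $\exp(K|m|\sqrt{\Omega/v})$, and this stays bounded until $\Omega$ is of order $\rho^{-2}$.

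THEOREM 3.2. *Let $0<\rho\le1$ and $0<\ell\le1$. There are two models with constant correlation $\rho$, with volatilities bounded above and away from zero, and with the same call prices at every strike and every maturity up to $T$, such that $V,V',J\le\ell$ and*

$$d_W(V,V')\ge\rho^2\ell/24,\qquad d_W(\sqrt V,\sqrt{V'})\ge\rho^2\sqrt\ell/48.$$

*Moreover, let $g$ be continuous on $(0,\infty)$. If $Eg(V)=Eg(V')$ for all pairs of models with correlation $\rho$, volatilities bounded above and away from zero, and the same call prices at all strikes and maturities, then $g$ is affine.*

Thus both bounds of Theorem 3.1 have the right order. Under any nonzero leverage, the variance swap is essentially the only continuous claim on $V$ that call prices always determine exactly.

Next we allow prices to be known only approximately, and only on a fixed compact interval $I\subset(0,\infty)$ that has the forward $1$ in its interior. We now make no moment assumption, so we cap the variance at one and use

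$$d_1(F,F')=\int_0^1|F(t)-F'(t)|\,dt.$$

This is the Wasserstein distance between the capped distributions. Let $F_V$ denote the distribution of $V$.

THEOREM 3.3. *Let $G,G'\in\mathcal G_r$ satisfy $\sup_{X\in I}|C(X;G)-C(X;G')|\le\delta$, where $0<\delta\le1/2$. Then, with $K$ depending only on $I$,*

$$(3.3)\qquad d_1(F_G,F_{G'})\le K\Big(r^2+\frac1{\sqrt{\ln(1/\delta)}}\Big).$$

*The same bound holds for $d_1(F_V,F_{V'})$ when $G$ and $G'$ come from models with leverage at most $r$.*

For the regression (2.3), assume the following:

(a) the strikes form an equally spaced grid of $n\ge2$ points spanning $I$;

(b) the errors are independent, with mean zero and variance at most $\varsigma^2$.

THEOREM 3.4. *Let $\mathcal M_\rho$ be the class of all models with leverage at most $\rho$. Under Conditions* (a) *and* (b), *for every $\rho\in[0,1]$,*

$$(3.4)\qquad \sup_{\mathcal M_\rho}E\,d_1(\hat F,F_V)\le K\Big(\rho^2+\frac1{\sqrt{\ln n}}\Big).$$

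*If the errors are $N(0,\varsigma^2)$ with $\varsigma>0$, then every estimator $\tilde F$, even one that uses $\rho$, satisfies*

$$(3.5)\qquad \sup_{\mathcal M_\rho}E\,d_1(\tilde F,F_V)\ge c\Big(\rho^2+\frac1{\sqrt{\ln n}}\Big).$$

*The constants $c,K>0$ depend only on $I$ and $\varsigma$.*

In particular, leverage of order $(\ln n)^{-1/4}$ or less leaves the minimax rate of the uncorrelated case unchanged.

**4. Examples.**

4.1. *Two models with the same option surface.* The idea is to find an event on which the price looks as if less variance had been realized than actually was. Rescale time so that $T=2$, and let $\rho_t\equiv\rho$. Fix $0<\tau\le1$ and $v_1,v_2>\tau$, and put $\epsilon=\rho^2\tau/2$.

At time $0$, draw an event $E_0$ of probability $1/3$. During $[0,1]$, let $\sigma^2=\tau-\epsilon$ on $E_0$ and $\sigma^2=\tau$ elsewhere. Write $N=\sqrt\tau\,W_1$. At time $1$, outside $E_0$, draw an event $E_1$ with conditional probability

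$$\frac{\phi(N\mid\rho\tau/4,\ \tau/2)}{2\phi(N\mid0,\ \tau)}\le\frac{e^{1/16}}{\sqrt2}<1,$$

where $\phi$ is the normal density with the indicated mean and variance. Then $P(E_1)=1/3$, and given $E_1$ the variable $N$ is normal with mean $\rho\tau/4$ and variance $\tau/2$. Hence, given $E_1$,

$$\ln S_1=\rho N+\sqrt{(1-\rho^2)\tau}\,B_1-\tau/2$$

is normal with mean $-(\tau-\epsilon)/2$ and variance $\tau-\epsilon$. This is also the distribution of $\ln S_1$ given $E_0$.

During $(1,2]$, the first model has $\sigma^2=v_2-\tau$ on $E_1$ and $\sigma^2=v_1-\tau$ elsewhere. The second model uses $E_0$ in place of $E_1$. The models coincide up to time $1$, and they give the same joint distribution to $S_1$ and the later volatility. They therefore have the same call prices at all strikes and maturities. However,

$$(4.1)\qquad Eg(V)-Eg(V')=\tfrac13\{g(v_2)-g(v_2-\epsilon)-g(v_1)+g(v_1-\epsilon)\}.$$

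4.2. *Two uncorrelated models with nearly the same prices.* Parametrize $v\in(0,1]$ by $v=1/(1+u^2)$, $u\ge0$. For $\Omega\ge1$ let

$$\eta(v)=\Omega^{-1}e^{v/8}(1+u^2)^{3/2}e^{-u^2}\sin\Omega u.$$

This function vanishes at both ends of $[0,1]$. Its total variation is at most an absolute constant $K_1\ge1$, and $\int_0^1|\eta|\ge c/\Omega$. Divide the positive and negative parts of $d\eta$ by $K_1$, and complete each to a probability measure by an atom at $1$. This gives distribution functions with $F_+-F_-=\eta/K_1$. Each is the distribution of $V$ in a model with $\rho_t\equiv0$ and volatility drawn at time $0$.

The Black–Scholes price at strike $e^x$ has derivative $(8\pi v)^{-1/2}e^{x/2-v/8-x^2/(2v)}$ in the total variance $v$. Put $b=1+x^2/2$. Integrating by parts, the two call prices differ by

$$\frac{e^{x/2-x^2/2}}{K_1\sqrt{2\pi}\,\Omega}\int_0^\infty ue^{-bu^2}\sin\Omega u\,du=\frac{e^{x/2-x^2/2}}{4\sqrt2\,K_1b^{3/2}}\,e^{-\Omega^2/(4b)}.$$

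Consequently, with $c>0$ depending only on $I$,

$$(4.2)\qquad \sup_I|C_+-C_-|\le e^{-c\Omega^2},\qquad d_1(F_+,F_-)\ge c/\Omega.$$

Together, the two examples show that neither term of (3.3) can be improved.

**5. Conclusions.** In continuous stochastic volatility models, leverage and pricing error limit the recovery of the variance distribution in different ways. Leverage prevents exact identification, but its cost is only quadratic. Pricing error on a bounded range of strikes has a logarithmic cost even without leverage. One moment constraint on the mixing distribution lets least squares attain both limits.

We have not optimized the constants, so the bounds are informative only for weak leverage. Finding sharp constants at the correlations typical of equity indices remains open.

## APPENDIX

We write $K$ and $c$ for positive constants that may change from line to line. They are absolute until the proof of Theorem 3.3, and from then on may depend on $I$ and $\varsigma$.

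The first lemma is a self-normalized inequality of the kind studied by Barlow, Jacka and Yor (1986) and de la Peña, Klass and Lai (2004).

LEMMA A.1. *Let $N_t$ be a continuous local martingale and $V_t$ a continuous adapted increasing process, both starting at zero, with $d\langle N\rangle\le dV$. Let $w>0$ be continuously differentiable on $(0,\infty)$, with $w(0+)=0$ and $tw'(t)\le w(t)$. Then*

$$E\big\{w(V_T)e^{N_T^2/(4V_T)};\,V_T>0\big\}\le3E\int_0^{V_T}\frac{w(t)}t\,dt.$$

PROOF. The function $F(t,x)=w(t)e^{x^2/(4t)}$ is convex in $x$. With $y=x^2/t$,

$$F_t+\tfrac12F_{xx}\le\frac{w(t)}t\,e^{y/4}\Big(\frac54-\frac y8\Big)\le\frac{3w(t)}t.$$

Apply Itô's formula to $F(\epsilon+V_t,N_t)$, localize and use Fatou's lemma. As $w(t)/t$ is nonincreasing, we get $EF(\epsilon+V_T,N_T)\le w(\epsilon)+3E\int_0^{V_T}w(t)t^{-1}dt$. Let $\epsilon\downarrow0$ and use Fatou's lemma again. □

PROOF OF THEOREM 2.1. We have $Ee^m=ES_T=1$ and $V/2\le v\le V$, and $m=0$ when $V=0$. Since $m^2\le2M^2+r^4V^2/2$,

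$$q_r(m,v)\le Ve^{-V/128}e^{M^2/(4r^2V)}.$$

Lemma A.1, with $N_T=M/r$ and $w(t)=te^{-t/128}$, bounds the expectation by $384$.

By Richter (1957), the integrals of any $k$ integrable functions under a probability measure are reproduced by a probability measure with at most $k+1$ atoms. Apply this to the $n$ prices, $e^m$ and $q_r$. □

We next solve the Black–Scholes equation in the direction of $m$. The series below is the analogue of the classical one for the sideways heat equation [Cannon (1984)]. Let

$$\mathcal Jf(m)=2\int_0^m(e^{m-t}-1)f(t)\,dt,$$

which solves $F''-F'=2f$ with $F(0)=F'(0)=0$. For $t$ between $0$ and $m$,

$$e^{-m_+}|e^{m-t}-1|e^{t_+}=1-e^{-|m-t|}\le\min(1,|m-t|).$$

Hence, if $|f(t)|\le be^{t_+}$ on that range, induction gives

$$(A.1)\qquad |\mathcal J^kf(m)|\le b\,e^{m_+}2^k\min\Big\{\frac{m^{2k}}{(2k)!},\frac{|m|^k}{k!}\Big\}.$$

Let $i\in\{0,1\}$ and let $g$ be analytic on $\operatorname{Re}v>0$. Let $U(m,v)$ be continuous on $\mathbb R\times\{\operatorname{Re}v>0\}$ and analytic in $v$. We call $U$ an *$i$-extension* of $g$ if

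$$(A.2)\qquad U=(e^m-1)^ig(v)+\mathcal J\partial_vU.$$

Equivalently, $2U_v=U_{mm}-U_m$, and at $m=0$ the pair $(U,U_m)$ equals $(g,0)$ if $i=0$ and $(0,g)$ if $i=1$.

LEMMA A.2. *Let $U$ be an $i$-extension of $g$. Fix $v>0$ and $\Omega\ge1$, and suppose that $|g'(w)|\le He^{\Omega|w-v|/v}$ for all complex $w$ with $|w-v|\le v/2$. Then*

$$|U(m,v)-(e^m-1)^ig(v)|\le\frac{Hv}\Omega\,e^{m_+}\min(1,|m|)^i\,R,$$

*where $R=e^{4|m|\sqrt{\Omega/v}}+e^{16m^2/v}$. If $|m|\le v/(100\Omega)$, one may take $R=1$.*

PROOF. Iterate (A.2). By (A.1) and Cauchy's estimate, the remainder $\mathcal J^k\partial_v^kU$ is $O\{(4m^2/v)^kk!/(2k)!\}$, which tends to zero. Thus

$$U-(e^m-1)^ig(v)=\sum_{k\ge1}g^{(k)}(v)\,\mathcal J^k\{(e^m-1)^i\}.$$

Cauchy's estimate for $g'$ on the circle of radius $vk/\{2(\Omega+k)\}$ gives

$$|g^{(k)}(v)|\le He^{k/2}\Big\{\frac{2(\Omega+k)}v\Big\}^{k-1}\le\frac{Hv}\Omega\Big(\frac8v\Big)^k(\Omega^k+k^k).$$

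Now apply (A.1) with $b=\min(1,|m|)^i$. We may take for $R$ either of the sums

$$\sum_{k\ge1}\Big(\frac{16m^2}v\Big)^k\frac{\Omega^k+k^k}{(2k)!},\qquad\sum_{k\ge1}\Big(\frac{16|m|}v\Big)^k\frac{\Omega^k+k^k}{k!}.$$

The first is bounded as claimed because $k^k/(2k)!\le1/k!$. When $|m|\le v/(100\Omega)$, the second is less than one because $k^k/k!\le e^k$. □

We also need band-limited smoothing. Fix a real even Schwartz function $\vartheta$ with integral one and Fourier transform supported in $[-1,1]$. Write $\varphi_\Omega=\varphi*\{\Omega\vartheta(\Omega\,\cdot)\}$. If $\varphi$ is bounded by $b$ and has Lipschitz constant at most $b$, then

$$(A.3)\qquad \begin{gathered}\|\varphi_\Omega-\varphi\|_\infty\le Kb/\Omega,\qquad\|\varphi_\Omega^{(l)}\|_\infty\le Kb\,\Omega^l\quad(l\ge0),\\ |\varphi_\Omega(z)|+|\varphi_\Omega'(z)|\le Kb\,e^{\Omega|\operatorname{Im}z|}.\end{gathered}$$

The last two are Bernstein's inequality and the standard growth bound for entire functions of exponential type that are bounded on the real line [Boas (1954)].

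For a model with leverage at most $\rho>0$, define

$$y=\frac{|m|}{\rho\sqrt V}\quad\text{if }|m|>\rho^2V,\qquad y=0\quad\text{otherwise}.$$

LEMMA A.3. *Let $0<\rho\le1/32$, $a\in[0,1]$ and $i\in\{0,1\}$. Let $g$ be Lipschitz with compact support in $(0,\infty)$, and suppose that $|g(v)|+v|g'(v)|\le v^a$. There is a payoff $h(x)=O\{(1+|x|)e^{x_+}\}$ such that, in every model with leverage at most $\rho$,*

$$\big|E\{h(Y)\mid\mathcal F_T\}-(e^m-1)^ig(v)\big|\le K\rho^2V^a(1+e^m)\min(1,|m|)^ie^{y^2/32}.$$

PROOF. Put $\Omega=1/(400\rho^2)$, $\varphi(t)=e^{-at}g(e^t)$ and $\tilde g(v)=v^a\varphi_\Omega(\ln v)$. The Fourier transform $\hat\varphi_\Omega$ is smooth and compactly supported. Define

$$\gamma(\lambda)=\frac1{2\pi}\int\hat\varphi_\Omega(\xi)\,\frac{\lambda^{-1-a-\mathrm i\xi}}{\Gamma(-a-\mathrm i\xi)}\,d\xi.$$

Since $1/\Gamma$ is entire, two integrations by parts show that $\gamma(\lambda)=O\{\lambda^{-1-a}/(1+\ln^2\lambda)\}$, uniformly in $a\in[0,1]$ for fixed $\varphi$ and $\Omega$. In particular, $\int\min(1,\lambda)|\gamma(\lambda)|\,d\lambda<\infty$. For $0<\operatorname{Re}z<1$ we have $\int_0^\infty(e^{-\lambda v}-1)\lambda^{-1-z}d\lambda=\Gamma(-z)v^z$. Fourier inversion therefore gives

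$$(A.4)\qquad \tilde g(v)=\int_0^\infty(e^{-\lambda v}-1)\gamma(\lambda)\,d\lambda$$

when $0<a<1$. Dominated convergence, with $\varphi$ held fixed, extends this to $a=0$ and $a=1$.

We now use the exponential claims of Carr and Lee (2009). Let $k_\lambda$ solve $k''-k'=-2\lambda k$, with $(k(0),k'(0))=(1,0)$ if $i=0$ and $(0,1)$ if $i=1$. Then $k_0(x)=(e^x-1)^i$ and $k_\lambda=k_0-\lambda\mathcal Jk_\lambda$, and

$$Ek_\lambda(m-v/2+\sqrt vZ)=e^{-\lambda v}k_\lambda(m).$$

We claim that $|k_\lambda(x)|\le e^{x_+}$. For $i=0$, the function $\mathcal E=k'^2+2\lambda k^2$ satisfies $0\le\mathcal E'\le2\mathcal E$ and $\mathcal E(0)=2\lambda$, which gives the claim. For $i=1$, we have $k_\lambda(x)=e^{x/2}\sinh(px)/p$ with $p^2=1/4-2\lambda$, so $|k_\lambda(x)|\le|e^x-1|$. It follows from (A.1) that $|k_\lambda-k_0|\le2e^{x_+}\min(1,\lambda|x|)$.

Hence $h=\int(k_\lambda-k_0)\gamma(\lambda)\,d\lambda$ has the stated growth. Its conditional price is

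$$U(m,v)=\int_0^\infty\{e^{-\lambda v}k_\lambda(m)-k_0(m)\}\gamma(\lambda)\,d\lambda,$$

which by (A.4) is an $i$-extension of $\tilde g$.

By (A.3), $|\tilde g-g|\le K\rho^2v^a$, and Lemma A.2 applies to $\tilde g$ with $H=Kv^{a-1}$ and $2\Omega$ in place of $\Omega$. If $|m|\le\rho^2V$, then $|m|\le v/(200\Omega)$ and $R=1$. Otherwise $R\le e^{0.4y}+e^{32\rho^2y^2}\le Ke^{y^2/32}$. This proves the bound on $\{V>0\}$. On $\{V=0\}$ its left side vanishes. □

PROOF OF THEOREM 3.1. The quantities $-E\ln S_T$ and $E(S_T\ln S_T)$ are nonnegative and sum to $J$. Stop the price when the accumulated variance reaches a given level, apply Jensen's inequality, and let the level increase. This gives $EV\le-2E\ln S_T$. The same argument under the measure $S_T\,dP$ gives $E(S_TV)\le2E(S_T\ln S_T)$. The stochastic integrals are then square integrable, so both are equalities. Hence

$$E\{(1+S_T)V\}=2J,\qquad E\{(1+S_T)\sqrt V\}\le2\sqrt J.$$

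Since $Y$ and $Y'$ have the same distribution, the theorem is trivial for $\rho>1/32$. The case $\rho=0$ follows by letting $\rho\downarrow0$. We assume $0<\rho\le1/32$.

When $|m|>\rho^2V$, both $M=m+A/2$ and $M-A=m-A/2$ have absolute value at least $|m|/2$. The first is the terminal value of a local martingale under $P$. By Girsanov's theorem, so is the second under $e^m\,dP$. Applying Lemma A.1 under each measure with $w(t)=t^a$ gives

$$(A.5)\qquad E\{(1+e^m)V^ae^{y^2/16}\}\le KE\{(1+S_T)V^a\}\le KJ^a,\qquad a\in\{1/2,1\}.$$

Because $J<\infty$, every payoff $h$ from Lemma A.3 is integrable, and it has the same price in both models. Choose cutoffs $\chi_k\uparrow1$ with compact support in $(0,\infty)$ and $|v\chi_k'(v)|\le1$.

To prove (3.1), let $g$ be 1-Lipschitz with $g(0)=0$. Apply Lemma A.3 to $g\chi_k/3$ with $a=1$ and $i=0$. Since $V-v\le\rho^2V$, (A.5) shows that in each model $E(g\chi_k)(V)$ is within $K\rho^2J$ of $3Eh(Y)$. Subtract, let $k\to\infty$, and take the supremum over $g$.

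To prove (3.2), let $\Psi(x,s)$ be 1-Lipschitz. Subtract the European payoff $\Psi(x,0)$ and multiply by $\chi_k(s^2)$. By dominated convergence, it suffices to treat $\Psi$ that is $K$-Lipschitz, satisfies $|\Psi(x,s)|\le s$, and vanishes for $s$ outside a compact subset of $(0,\infty)$. Replacing $\Psi(Y,\sqrt V)$ by $\Psi(Y,\sqrt v)$ costs at most $K\rho^2\sqrt V$. The conditional price of the latter is

$$\Lambda(m,v)=E\Psi(m-v/2+\sqrt vZ,\sqrt v).$$

It satisfies $|\Lambda_m|\le K$ and $|\Lambda_{mm}|\le K/\sqrt v$. Put

$$g_0(v)=\Lambda(0,v),\qquad g_1(v)=\Lambda_m(0,v)=v^{-1/2}E\{Z\Psi(-v/2+\sqrt vZ,\sqrt v)\}.$$

By Taylor's formula,

$$\begin{aligned}|\Lambda-g_0-(e^m-1)g_1|&\le K\min(|m|,m^2/\sqrt v)+Ke^{m_+}\min(|m|,m^2)\\&\le K\rho^2(\sqrt V+V)(1+e^m)(1+y^2).\end{aligned}$$

In the last step we use the first entry of each minimum when $|m|\le\rho^2V$, and the second otherwise. The formulas for $g_0$ and $g_1$ also give

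$$|g_0|+v|g_0'|\le K(\sqrt v+v),\qquad|g_1|+v|g_1'|\le K(1+\sqrt v).$$

Split each function into two pieces by a smooth cutoff near $v=1$. After dividing by a constant, Lemma A.3 applies to the pieces of $g_0$ with $i=0$ and $a=1/2,1$, and to those of $g_1$ with $i=1$ and $a=0,1/2$. For $a=0$ we use $|m|\le V+y\sqrt V$. Adding the four payoffs gives an $h$, the same for both models, with

$$\big|E\{\Psi(Y,\sqrt V)-h(Y)\mid\mathcal F_T\}\big|\le K\rho^2(\sqrt V+V)(1+e^m)e^{y^2/16}.$$

Now (3.2) follows from (A.5). □

PROOF OF THEOREM 3.2. In Section 4.1 take $\tau=\ell/4$, $v_1=\ell/2$ and $v_2=\ell$, so that $\epsilon=\rho^2\ell/8$. Then $V,V'\le\ell$, and hence $J\le\ell$. Applying (4.1) to $(v-v_1)_+$ and to $(\sqrt v-\sqrt{v_1})_+$ gives the two lower bounds.

For the last assertion take $v_2=v_1+\epsilon$ and vary $\tau$. Then (4.1) gives $g(v_1+\epsilon)-2g(v_1)+g(v_1-\epsilon)=0$ whenever $0<\epsilon<\rho^2\min(v_1,1)/2$. A continuous function with this property is affine. □

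PROOF OF THEOREM 3.3. Put $L=\ln(1/\delta)$ and $\Omega=\min(r^{-2},c_1\sqrt L)$, where $c_1$ is chosen in Step 4. Since $d_1\le1$, we may assume that $r$ is small and $L$ is large, so that $\Omega\ge1$. It suffices to show that

$$(A.6)\qquad \Big|\int g(v)\,d(G-G')\Big|\le K/\Omega$$

for every 1-Lipschitz $g$ that vanishes on $[1,\infty)$.

*Step 1: continuation of the price difference.* Define

$$\kappa(z;m,v)=v^{-1/2}\exp\Big\{\frac m2-\frac v8-\frac{(z-m)^2}{2v}\Big\},\qquad\Delta(z)=\int_{v>0}\kappa\,d(G-G').$$

For real $x\ne0$, the two densities of the log price differ by $e^{-x/2}\Delta(x)/\sqrt{2\pi}$.

In the double sector $|\operatorname{Im}z|<|\operatorname{Re}z|/2$ we have $\operatorname{Re}(z-m)^2\ge(\operatorname{Re}z)^2/4-m^2$. Also $m/2\le m^2/v+v/16$. Therefore, for small $r$,

$$(A.7)\qquad |\kappa|\le K|z|^{-3}v\,e^{-v/16+3m^2/(2v)}\le K|z|^{-3}q_r(m,v).$$

By (2.2), $z^3\Delta(z)$ is analytic and bounded in the double sector.

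Choose $x_0\le1$ with $[e^{-2x_0},e^{2x_0}]\subset I$. At the strike $e^x$, $x\neq0$, the difference of the call prices has second derivative $e^{-3x/2}\Delta(x)/\sqrt{2\pi}$. For $|x|\le2x_0$, Cauchy's estimate bounds its third derivative by $K|x|^{-4}$. Comparing the second derivative with a second difference of step $c|x|\delta^{1/3}$ gives

$$|x^3\Delta(x)|\le K\delta^{1/3},\qquad0<|x|\le x_0.$$

The two-constants theorem [Ransford (1995)] now yields $|z^3\Delta(z)|\le K\delta^{\omega(z)/3}$ in the right sector, where $\omega$ is the harmonic measure of the slit $(0,x_0]$. In the variable $\ln z$, the sector is a strip and the slit is a half-line along its axis. In any narrower strip, $\omega$ is bounded below to the left of the tip. By Harnack's inequality it decays at most exponentially to the right. The left sector is treated in the same way, so

$$(A.8)\qquad |\Delta(z)|\le K|z|^{-3}\exp\{-cL(1+|z|)^{-K}\},\qquad|\operatorname{Im}z|\le|\operatorname{Re}z|/4.$$

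*Step 2: the claim $e^{-v}$.* Let $k=k_1$ be the function in the proof of Lemma A.3 with $i=0$. Its characteristic roots have real part $1/2$, so $|k(x)|\le Ke^{x/2}$. Let $\chi$ be a smooth cutoff supported in $[-x_0,x_0]$ and equal to one near zero.

Two integrations by parts against the call prices show that the prices of $\chi k$ differ by at most $K\delta$. For $(1-\chi)k$, the region $|x|\le\ln L$ contributes $O(L^{-1/2})$ by (A.8). So does the remaining region, because $E(e^{Y/2};|Y|>\ln L)\le2L^{-1/2}$. Hence

$$\Big|\int e^{-v}k(m)\,d(G-G')\Big|\le KL^{-1/2}.$$

Write $\zeta=|m|/(r\sqrt v)$, so that $q_r=ve^{-v/32+\zeta^2/32}$ and

$$(A.9)\qquad m_+\le\zeta^2/64+16r^2v.$$

By (A.1) and (A.9), $e^{-v}|k(m)-1|\le m^2e^{m_+-v}\le Kr^2q_r$. Thus (A.6) holds for the function $e^{-v}$. It remains to prove it for $\bar g=g-g(0)e^{-v}$, which satisfies $|\bar g(v)|\le2v$ and $|\bar g'|\le2$.

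*Step 3: decomposition into scales.* Take a smooth partition of unity $\chi_0,\chi_1,\dots$ on $(0,\infty)$ with $|\chi_j'|\le K2^j$. Let $\chi_0$ be supported in $[1/2,\infty)$, and $\chi_j$ in $[2^{-j-1},2^{-j+1}]$ for $j\ge1$. The pieces $\chi_j\bar g$ with $2^{-j}<1/\Omega$ sum to at most $K/\Omega$ in absolute value, and we discard them.

For each remaining $j$, put $\beta=2^{-j}$ and $u=\sqrt{\beta/v}$, and write

$$\chi_j(v)\bar g(v)=u^3e^{-u^2-v/8}\psi(u).$$

Extend $\psi$ evenly. It is bounded by $K\beta$ and has Lipschitz constant at most $K\beta$. For $j=0$ this uses the fact that $\bar g(v)=-g(0)e^{-v}$ when $v\ge1$. Let

$$g_j(v)=u^3e^{-u^2-v/8}\psi_\Omega(u).$$

By (A.3), $|g_j-\chi_j\bar g|\le K\beta/\Omega$, and so $\|\bar g-\sum_jg_j\|_\infty\le K/\Omega$. Moreover, $\psi_\Omega(u)=\sum_lb_lu^{2l}$ with $|b_l|\le K\beta\,\Omega^{2l}/(2l)!$.

*Step 4: extensions whose prices nearly agree.* Let $\kappa_e$ and $\kappa_o$ be the even and odd parts of $\kappa$ in $z$. For $s=z^2/2$, set

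$$P_s(m,v)=-\frac{\partial_z\kappa_e}z-\frac{\kappa_o}{2z}.$$

This is entire in $s$. The kernel $\kappa$ solves $2\kappa_v=\kappa_{mm}-\kappa_m$, and at $m=0$

$$\kappa=v^{-1/2}e^{-v/8-s/v},\qquad\kappa_m=(1/2+z/v)\kappa.$$

It follows that $P_s$ is a $0$-extension of $v^{-3/2}e^{-v/8-s/v}$. Consequently the locally uniformly convergent series

$$U_j=\beta^{3/2}\sum_{l\ge0}b_l(-\beta)^l\,\partial_s^lP_s\big|_{s=\beta}$$

is a $0$-extension of $g_j$. We set $P_s$, $U_j$ and $g_j$ equal to zero at $v=0$.

On the disc $|s-\beta|\le\beta/4$, the point $z=\sqrt{2s}$ has modulus comparable to $\sqrt\beta$, and $|\operatorname{Im}z|\le\operatorname{Re}z/7$. There (A.7), (A.8) and Cauchy's estimate give

$$|P_s|\le K\beta^{-5/2}q_r,\qquad\Big|\int P_s\,d(G-G')\Big|\le K\beta^{-5/2}e^{-cL}.$$

Apply Cauchy's estimate in $s$. The first bound justifies termwise integration, and the second gives

$$\Big|\int U_j\,d(G-G')\Big|\le Ke^{-cL}\sum_{l\ge0}\frac{(4\Omega^2)^l\,l!}{(2l)!}\le Ke^{4\Omega^2-cL}.$$

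This $c$ does not depend on $c_1$, so we may choose $c_1$ with $4c_1^2\le c/2$. There are at most $1+\log_2\Omega$ values of $j$, and their total contribution is at most $K/\Omega$.

*Step 5: the error due to leverage.* If $|w-v|\le v/2$, then

$$\operatorname{Re}w\ge v/2,\qquad\operatorname{Re}(\beta/w)\ge2u^2/3,\qquad|\sqrt{\beta/w}-u|\le2u|w-v|/v.$$

By (A.3), Lemma A.2 applies to $g_j$ with $H=Ku^2e^{-u^2/2-v/20}$ and $2\Omega(1+u)$ in place of $\Omega$. Since $\Omega\le r^{-2}$ and $r$ is small,

$$R\le e^{6\zeta\sqrt{1+u}}+e^{16r^2\zeta^2}\le Ke^{\zeta^2/64+Ku}.$$

Together with (A.9), this gives

$$|U_j(m,v)-g_j(v)|\le\frac K\Omega\,u^2e^{-u^2/4}\,q_r(m,v).$$

For fixed $v$, the values $u^2=2^{-j}/v$ form a geometric sequence, so $\sum_ju^2e^{-u^2/4}\le K$. By (2.2), the integral of $\sum_j|U_j-g_j|$ under either $G$ or $G'$ is at most $K/\Omega$. With Steps 2–4 this proves (A.6), and hence (3.3).

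Finally, in a model with leverage at most $r$ we have $(1-r^2)V\le v\le V$. Therefore $d_1(F_G,F_V)\le r^2$, which gives the last assertion. □

PROOF OF THEOREM 3.4. For (3.4) we may assume that $\rho\le1/2$ and that $n$ is large. Put $Z_n=n^{-1}\max_k|\varepsilon_1+\dots+\varepsilon_k|$. By Doob's inequality, $EZ_n\le2\varsigma/\sqrt n$. Any call price function $C$ is nonincreasing with values in $[0,1]$, so summation by parts gives $|n^{-1}\sum_i\varepsilon_iC(X_i)|\le Z_n$.

By Theorem 2.1, the true $G$ is feasible in (2.4) for every positive $r\in[\rho,1/2]$. Writing $D=C(\cdot\,;\hat G)-C(\cdot\,;G)$, we obtain

$$\frac1n\sum_{i=1}^nD(X_i)^2+\frac{\hat r^2}{n^{1/4}}\le\frac{\rho^2}{n^{1/4}}+4Z_n+\frac1n.$$

The event $Z_n\le n^{-3/8}$ has probability at least $1-2\varsigma n^{-1/8}$. On it,

$$\hat r^2\le\rho^2+5n^{-1/8},\qquad\frac1n\sum_{i=1}^nD(X_i)^2\le6n^{-1/4}.$$

The function $D$ is 1-Lipschitz. If $\delta=\sup_I|D|$ exceeds $K/n$, then $|D|\ge\delta/2$ at $cn\delta$ or more grid points. Hence $\delta\le Kn^{-1/12}$ on this event. Theorem 3.3 with $r=\max(\hat r,\rho)$, together with $d_1(F_G,F_V)\le\rho^2$, bounds the loss there by $K\{\rho^2+(\ln n)^{-1/2}\}$. Off the event the loss is at most one. This proves (3.4).

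For (3.5) with $\rho>0$, the two models of Theorem 3.2 with $\ell=1$ give the data the same distribution, while $d_1(F_V,F_{V'})\ge\rho^2/24$. Every estimator therefore has risk at least $\rho^2/48$ under one of them.

Next take $\Omega=K\sqrt{\ln n}$ in (4.2), with $K$ so large that the prices differ by at most $1/n$ on $I$. Both models belong to $\mathcal M_\rho$ for every $\rho$. Their mean vectors are within Euclidean distance one, so the total variation distance between the two Gaussian distributions of the data is at most $1-c$. The triangle inequality for $d_1$ then shows that every estimator has risk at least $c/\sqrt{\ln n}$ under one of them. Taking the larger of the two lower bounds proves (3.5). □
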